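# A Short Proof of the Principle of Optimality for Imprecise Markov Decision Processes with Learning

Claude

*Autonomous unpublished manuscript*

**Summary.** Troffaes stated a principle of optimality for finite decision processes whose dynamics are learned from the observed history. It assumes that the transition models are precise given a parameter, that this parameter is only known to lie in a set, and that the transition probabilities are bounded away from zero on that set. We give a self-contained proof, which changes a control law on one subtree and subtracts two finite sums. Precision and positivity are needed only for the law under consideration, and not for its competitors. One time index in the published preference order has to be corrected, and we show by example that the statement fails otherwise.

## 1 Introduction

Dynamic programming rests on Bellman's principle that an optimal control law remains optimal as the process unfolds [1]. With imprecise probabilities, control laws are often only partially ordered, and the principle depends on the order chosen. Harmanec [3] compared intervals of expected gain. De Cooman and Troffaes [2] studied several criteria for deterministic systems with uncertain gain, and established the principle for maximality in the sense of Walley [8]. Troffaes [6] then introduced an order for stochastic systems in which the controls influence the probabilities. His main theorem gives three conditions under which this order obeys the principle.

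The closest later work known to us is by Huntley and Troffaes [4]. They justify backward induction for maximality by checking four properties of choice functions and applying a general theorem on decision trees. Their probabilities are act independent and strictly positive on a finite space, so the theorem of [6] is not a direct instance of their result. Related recursions for vector-valued gains are studied by White [9] and Mifrani [5].

Our aim is to prove the theorem of [6] directly from the definitions. Improving a law by replacing its continuation is Bellman's idea, and changing a single branch also underlies the backward mixture property of [4]. The point here is that, if this is done for each parameter value separately, all other branches cancel exactly. The imprecise part of the argument then comes down to multiplying two positive lower bounds.

No proof is printed in [6]. The thesis [7] treats the same subject and may contain one. We have not been able to consult it, and therefore cannot certify a comparison with it.

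Sections 2 and 3 recall lower previsions and the preference order. Section 4 sets up the decision process. Section 5 contains the theorem, its proof, and its application to the imprecise Dirichlet model. Section 6 discusses what the proof uses and why the corrected index is needed.

## 2 Lower Previsions and Their Concatenation

A *gamble* is a bounded real function, and $I_A$ is the indicator of $A$. A real functional $\underline P$ on all gambles on a set is a *coherent lower prevision* [8] if
$$\underline P(f)\ge\inf f,\qquad \underline P(\lambda f)=\lambda\underline P(f)\quad(\lambda>0),\qquad \underline P(f+g)\ge\underline P(f)+\underline P(g).$$
For a constant $c$ these give $\underline P(f+c)\ge\underline P(f)+c$. Applying this also to $f+c$ and $-c$, we get
$$\underline P(f+c)=\underline P(f)+c.\tag{1}$$
An additive coherent lower prevision is called *linear*. On a finite set it is the weighted sum $\underline P(f)=\sum_z\underline P(I_{\{z\}})f(z)$.

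Fix a finite state set $\mathcal X$ and times $k<N$. A *history at time* $\ell$, where $k\le\ell\le N$, is a state sequence $h=x_k\dots x_\ell$. Appending a state $z$ gives $hz$. Every history counts as both a prefix and an extension of itself.

Suppose that each history $h$ before time $N$ carries a coherent lower prevision $\underline P(\cdot\,|h)$ for the next state. Their *marginal extension* is their concatenation: for a gamble $f$ on the histories at time $N$,
$$\underline E(f|h)=\begin{cases}f(h)&\text{if $h$ is at time }N,\\ \underline P\big(z\mapsto\underline E(f|hz)\,\big|\,h\big)&\text{otherwise.}\end{cases}\tag{2}$$
Its conjugate is $\overline E(f|h)=-\underline E(-f|h)$. If all the $\underline P(\cdot\,|h)$ are linear, then $\underline E$ is a composition of linear maps, so $\overline E=\underline E$.

## 3 Preference Under Partial Act-State Dependence

Let $\Theta$ be the set of values, possibly infinite, of a parameter $\theta$ that no action influences. Beliefs about $\theta$ are given by a coherent lower prevision $\underline P$. For each $\theta$, an action $a$ has a lower and an upper expected gain. These define two gambles $\underline V_a\le\overline V_a$ on $\Theta$. The following criterion is that of [6].

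**Definition 1.** Action $a$ is *preferred* to action $b$ if $\underline P(\underline V_a-\overline V_b)>0$. An action is *maximal* in a set if no member of that set is preferred to it.

## 4 Imprecise Decision Processes with Learning

Let $\mathcal U$ be a finite set of controls. A *control law* $\pi$ assigns a control $\pi(h)\in\mathcal U$ to each history $h$ before time $N$. Every such assignment is allowed. Given real transition gains $g_q$ and a real terminal gain $g_N$, the gain of $\pi$ from time $\ell$ is
$$J^\ell_\pi(x_k\dots x_N)=\sum_{q=\ell}^{N-1}g_q\big(x_q,\pi(x_k\dots x_q),x_{q+1}\big)+g_N(x_N).$$

The state following $h$ is described by a coherent lower prevision $\underline P_\pi(\cdot\,|h\theta)$. As in [6, Sect. 4], it depends on $\pi$ only through the past and current controls, that is, through the values of $\pi$ on the prefixes of $h$. Let $\underline E_\pi$ be the marginal extension of these lower previsions for fixed $\theta$, and define gambles on $\Theta$ by
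$$\underline V_\pi(h)(\theta)=\underline E_\pi(J^\ell_\pi|h\theta),\qquad \overline V_\pi(h)(\theta)=\overline E_\pi(J^\ell_\pi|h\theta),\tag{3}$$
where $h=x_k\dots x_\ell$.

Note that *(3) involves $\pi$ only on the prefixes and extensions of $h$*, since no other control occurs in it. Also, for $\ell<N$, the first term of $J^\ell_\pi$ is constant once $hz$ is given. By (1) it passes through the inner lower previsions in (2), so
$$\underline V_\pi(h)(\theta)=\underline P_\pi\Big(z\mapsto g_\ell(x_\ell,\pi(h),z)+\underline V_\pi(hz)(\theta)\,\Big|\,h\theta\Big).\tag{4}$$

**Definition 2.** We write $\rho>_h\pi$ if the laws $\rho$ and $\pi$ agree on all proper prefixes of $h$ and
$$\underline P\big(\underline V_\rho(h)-\overline V_\pi(h)\big)>0.$$

**Definition 3.** A law $\pi$ is *optimal from time* $\ell$ if there is no history $h$ at time $\ell$ and no law $\rho$ with $\rho>_h\pi$.

These are the definitions of [6], with two adjustments of indices. First, we allow all $k\le\ell\le N$ in Definition 3, so that the theorem has a meaning over its whole stated range. Second, the comparison at time $\ell$ uses the gain from time $\ell$. Read literally, equations (4) and (7) of [6] would use $J^{\ell+1}$, and so leave out the immediate gain of the control being chosen. We take this to be a misprint, since the theorem is false under that reading (Sect. 6).

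## 5 The Principle of Optimality

**Theorem 1 (Principle of Optimality, [6]).** *Let $k\le\ell<N$ and let $\pi$ be a control law. Assume that:*

1. *$\underline P_\pi(\cdot\,|h\theta)$ is linear for every history $h$ before time $N$ and every $\theta$;*
2. *for some $T\subseteq\Theta$, we have $\underline P(f)=\inf_{\theta\in T}f(\theta)$ for all gambles $f$ on $\Theta$;*
3. *for every history $h$ at time $\ell$ and every state $y$, the gamble $p_{h,y}(\theta)=\underline P_\pi(I_{\{y\}}|h\theta)$ satisfies $\underline P(p_{h,y})>0$.*

*If $\pi$ is optimal from time $\ell$, then $\pi$ is optimal from time $\ell+1$.*

*Proof.* By condition 1, $\underline V_\pi=\overline V_\pi$, and we write $V_\pi$ for both. Suppose that $\rho>_{hy}\pi$ for some history $h$ at time $\ell$ and some state $y$. Let $\sigma$ be the law that equals $\rho$ on the extensions of $hy$ and equals $\pi$ elsewhere. We show that $\sigma>_h\pi$.

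All three laws agree on the prefixes of $h$. So $\sigma$ agrees with $\rho$ on all prefixes and extensions of $hy$, and with $\pi$ on all prefixes and extensions of $hz$ for $z\ne y$. Hence
$$\underline V_\sigma(hy)=\underline V_\rho(hy),\qquad \underline V_\sigma(hz)=V_\pi(hz)\quad(z\ne y).$$

At $h$, the laws $\sigma$ and $\pi$ have the same control and the same linear transition model. For each $\theta$, equation (4) is therefore a sum over $z$ with the same weights $p_{h,z}(\theta)$ and the same immediate gains for both laws. Subtracting leaves only the term $z=y$:
$$\underline V_\sigma(h)-V_\pi(h)=p_{h,y}\cdot\big(\underline V_\rho(hy)-V_\pi(hy)\big).\tag{5}$$

By condition 2, $\underline P$ is the infimum over $T$. The first factor in (5) has a positive infimum over $T$ by condition 3, and the second has one because $\rho>_{hy}\pi$. So their product has one too. Thus $\sigma>_h\pi$, and $\pi$ is not optimal from time $\ell$. ∎

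The theorem covers the imprecise Dirichlet model used for learning in [6]. Fix $s>0$ and $0<\varepsilon<1/|\mathcal X|$. The parameter is an array $\theta=(\theta^u_{xy})$ of prior transition probabilities, and $\underline P$ is the infimum over the set $T$ of arrays whose entries all exceed $\varepsilon$. For a history $h$ at time $\ell$ ending in $x$, with $u=\pi(h)$, the transition model is linear with weights
$$p_{h,y}(\theta)=\frac{s\theta^u_{xy}+n^u_{xy}}{s+\sum_z n^u_{xz}}.$$
Here $n^u_{xz}$ counts the transitions from $x$ to $z$ under control $u$ along $h$. These counts involve only past controls, and their sum is at most $\ell-k$. Hence $p_{h,y}\ge s\varepsilon/(s+\ell-k)$ on $T$, and all three conditions hold for every law at every time.

## 6 Discussion and Conclusions

The theorem reduces to the single identity (5). Only the outermost layer of the marginal extension is opened, so no path probabilities are computed. The proof needs no representation by credal sets, no generalised Bayes rule and no theory of choice functions. It does not even use transitivity of the preference or the existence of maximal elements. The set $T$ need not be finite, closed or convex, and the competitor $\rho$ may have imprecise dynamics once it departs from $\pi$.

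It remains to justify the corrected index in Sect. 4. Take $k=0$, $N=3$, $\mathcal X=\mathcal U=\{0,1\}$, and a single parameter value. Let the states at times 1 and 3 be uniformly distributed whatever the past. Let the state at time 2 equal 1 with probability $(1+u_1)/3$, where $u_1$ is the control at time 1. Put $g_1=-u_1$, $g_2=x_2$ and $g_0=g_3=0$. All three conditions of Theorem 1 hold.

Now suppose that comparisons at time $\ell$ used $J^{\ell+1}$. At time 0, laws would be ranked by the expectation of $g_1+g_2$, which is that of $(1-2u_1)/3$. The law that always applies 0 would then be optimal from time 0. At time 1, laws would be ranked by the expectation of $g_2$, which is $(1+u_1)/3$, so the same law would not be optimal from time 1. The immediate gain must therefore be counted, and once it is, the principle holds under exactly the three conditions given in [6].
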